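\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}

\title{Equilibrium and anomalous growth of sums of risks under negative dependence conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the risk $S_n$ obtained by adding $n$ centered, identically distributed noises, when a fixed copula $C$ links each noise to the risk accumulated before it. For every copula and every integrable noise $Z$, strict negative quadrant dependence in expectation (NQDE) implies that some risk satisfies $X+Z=_{ST}X$ and that $S_n$ minus its median is tight. If $C$ has full support and $Z$ is nonlattice, the condition is also necessary, and the equilibrium $X$ is unique and attracts every initial risk, up to translations. For bounded noises with continuously varying nondegenerate conditional laws, we determine the growth of $S_n$ under NQDE, strict or not, up to a factor arbitrarily close to $2$ and an additive constant. Under a further power-law condition we obtain limit theorems with normalization $n^\gamma$, $0<\gamma<1/2$, and purely atomic limits. All these exponents occur.
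\end{abstract}

\section{Introduction}

Suppose that a risk $S_0$ receives a centered noise in each period, so that $S_{n+1}=S_n+Z_{n+1}$. All the noises have the distribution function $G$, and each one depends on the current risk through the same copula $C$. If they are independent of it and have finite positive variance, the dispersion of $S_n$ grows like $\sqrt n$. A negative dependence should work as a hedge. We would like to know when it stops this growth, and what happens when it just fails to do so.

The effect of one step has been studied since Rothschild and Stiglitz \cite{RS70}. Building on Guan et al.\ \cite{GHW24}, Navarro and Zapata \cite{NZ25} showed that $X\leq_{CX}X+Z$ for a centered noise which is positively quadrant dependent in expectation on $X$. For symmetric noises they found the sufficient condition $C(u,v)+C(u,1-v)\geq u$. They also defined the negative version of this condition, and observed that it does not give the reverse ordering.

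Our aim is to identify what the negative conditions do give. The answer is expressed through the function
$$b(u)=\int_{-\infty}^{\infty}\big[uG(z)-C(u,G(z))\big]dz,\qquad u\in[0,1],$$
which is nonnegative exactly under negative quadrant dependence in expectation. We prove the following results about the laws of $S_n$.
\begin{itemize}
\item If $b>0$ on $(0,1)$, there is a risk with $X+Z=_{ST}X$, and $S_n$ minus its median is tight. This holds for every copula, every integrable noise and every $S_0$ (Theorem \ref{exist}).
\item If $C$ has full support and $Z$ is nonlattice, this condition is necessary and sufficient for the convergence in law of $S_n$ minus its median. The limit does not depend on $S_0$ (Theorem \ref{conv}). It can fail to be integrable even if $Z$ is bounded.
\item Let $b\geq0$, let $S_0$ be integrable, and let $Z$ be bounded with continuously varying nondegenerate conditional laws. Then an ordinary differential equation gives the order of growth of $S_n$, whatever the zero set of $b$ is (Theorem \ref{growth}). Under a power-law condition on $b$, we find the limit law of $S_n/n^\gamma$, where $\gamma<1/2$ (Theorem \ref{limit}). If $b$ has one quadratic zero in $(0,1)$ and simple zeros at the endpoints, then $\gamma=1/3$ and the limit has two atoms.
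\end{itemize}

The model is the iterated C-convolution of Cherubini et al.\ \cite{CMR11}. When $C$ and $G$ are Gaussian it reduces to a recursion for the variance, see Gobbi and Mulinacci \cite{GM17}. The closest results that we know come from conservation laws, where $b>0$ is the strict Oleinik condition \cite{IO60}. For a bounded lattice noise the recursion is a monotone difference scheme, and Jennings \cite{J74} constructed its travelling waves under smoothness and strict monotonicity assumptions. Jourdain and Reygner \cite{JR13} treated the analogous rank-based diffusions. They proved Wasserstein contraction, described the integrable equilibria (with the same kind of integral test as in Theorem \ref{growth}) and proved convergence to them for smooth elliptic coefficients. Stolyar \cite{St23} obtained travelling waves for a jump model in which the jump rate decreases with the rank, while the jump sizes do not depend on the rank and have finite variance. Theorems \ref{exist} and \ref{conv} need no smoothness, no monotone regression, no second moment and no integrability of the equilibrium. Slowly growing shifts between waves are known for Burgers type equations \cite{HS04}, but we do not know of earlier versions of Theorems \ref{growth} and \ref{limit}.

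Several of our tools are borrowed. We use discounted fixed points of nonexpansive maps as in \cite{KN81} and the invariance principle for contractions as in \cite{DS73}. The comparison with parabolas follows the idea of \cite{BS91}, which was applied to distributional recursions in \cite{ABL22}.

Section 2 contains the notation and the known facts that we use. The theorems are proved in Section 3 and applied to specific copulas in Section 4. Section 5 lists the questions that remain open.

\section{Preliminary results}

Let $(U,V)$ have the copula $C$ as its distribution function (CDF), let $G$ be a CDF with finite mean and put $Z=G^{-1}(V)$. We always assume that $E(Z)=0$, since a nonzero mean only translates $S_n$. We write $=_{ST}$ for equality in law and $\leq_{CX}$ for the convex order. The words `increasing' and `decreasing' are used in the weak sense.

The copula has \textit{full support} if it gives positive mass to every nonempty open rectangle of $[0,1]^2$. The noise is \textit{nonlattice} if the differences of points of its support generate a dense subgroup of $\mathbb R$.

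A \textit{quantile function} is an increasing left-continuous map $q:(0,1)\to\mathbb R$, not necessarily integrable. The quantile function of a random variable $Y$ is denoted by $Y^*$, and $\med(Y)=Y^*(1/2)$. If $q=F^{-1}$, then $(q(U),Z)$ has the CDF $C(F(x),G(z))$. Hence the addition of the noise is described by the operator
$$Tq=(q(U)+Z)^*.$$
We assume that $(S_n,Z_{n+1})$ has the CDF $C(F_n(x),G(z))$, where $F_n$ is the CDF of $S_n$. Then $q_n:=S_n^*=T^nq_0$. Nothing else about the joint law of the sequence will be used.

By Hoeffding's covariance formula,
$$b(u)=E(Z\ind_{U\leq u})=-E(Z\ind_{U>u}).$$
So $b$ is continuous and $b(0)=b(1)=0$. The inequality $b\geq0$ is the property $NQDE(Z|U)$ of \cite{BL09,NZ25}. We call it \textit{strict} if $b>0$ on $(0,1)$. If $Z$ is symmetric around zero, then, as in \cite{NZ25},
\begin{equation}\label{sym}
b(u)=\int_0^\infty\big[u-C(u,G(z))-C(u,1-G(z))\big]dz.
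\end{equation}

For an integrable function $q$ on $(0,1)$ we put $\Lambda_q(u)=\int_u^1q$. If $Y$ is integrable, $\Pr(A)=1-u$ and $y\in\mathbb R$, it is well known that
\begin{equation}\label{ES}
E(Y\ind_A)\leq\Lambda_{Y^*}(u)\leq(1-u)y+E(Y-y)_+.
\end{equation}
The ratio $\Lambda_{Y^*}(u)/(1-u)$ is the expected shortfall of $Y$. If $E(Y)=0$, then $\Lambda_{Y^*}$ is concave, vanishes at $0$ and $1$, and has maximum $E|Y|/2$.

A pair $(Y,Y')$ is \textit{comonotone} if it has the law of $(Y^*(U),Y'^*(U))$. We need the following classic result.

\begin{proposition}[Theorem 2.9 in \cite{Sa15}]\label{rearr}
If $\phi:\mathbb R\to[0,\infty)$ is convex, then $\int_0^1\phi(Y^*-Y'^*)\leq E(\phi(Y-Y'))$ for all random variables $Y,Y'$. If $\phi$ is strictly convex and both sides are finite and equal, then $(Y,Y')$ is comonotone.
\end{proposition}

Consequently, for all convex $\phi\geq0$ and all quantile functions $p,q$,
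\begin{equation}\label{contr}
\int_0^1\phi(Tq-Tp)\leq\int_0^1\phi(q-p),\qquad \int_0^1\phi(Tq-q)\leq E(\phi(Z)).
\end{equation}
Thus $T$ does not increase $L^1$ distances, and the family of all the functions $Tq-q$ is uniformly integrable. Moreover, $T(q+c)=Tq+c$ for constants $c$. Finally, $T$ is continuous for a.e.\ convergence, which for quantile functions is the same as convergence in law.

\section{Main results}

We begin with the risks whose law is not modified by the noise.

\begin{definition}
An equilibrium is a quantile function $p$ with $Tp=p$, or equivalently a risk $X=p(U)$ with $X+Z=_{ST}X$.
\end{definition}

For a quantile function $q$ and $Y=q(U)+Z$, we measure the exchange of ranks across the level $u$ by
$$R_q(u)=\int_{-\infty}^\infty\min\big\{\Pr(Y>x,U\leq u),\ \Pr(Y\leq x,U>u)\big\}dx\geq0.$$
The next proposition shows that $R_q$ competes with $b$, and that it cannot be large where the risk is very dispersed.

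\begin{proposition}\label{cross}
Let $p$ and $q$ be quantile functions and let $A,\eps>0$.
\begin{itemize}
\item[(i)] $\Lambda_{Tq-q}=R_q-b$ on $[0,1]$. In particular, $\int_0^1(Tq-q)=0$.
\item[(ii)] If $\xi=|Z|+|q(U)-p(U)|$ satisfies $E(\xi-A)_+\leq\eps$, then
$$\int_{(0,1)}(R_q-\eps)_+\,dp\leq A^2.$$
\end{itemize}
\end{proposition}
\begin{proof}
The variable $Tq(U)-Y$ is integrable by \eqref{contr}. So, by Fubini's theorem,
\begin{align*}
\Lambda_{Tq-q}(u)+b(u)&=E\big((Tq(U)-Y)\ind_{U>u}\big)\\
&=\int_{-\infty}^\infty\big[\min\{\Pr(Y>x),1-u\}-\Pr(Y>x,U>u)\big]dx,
\end{align*}
which is $R_q(u)$. This proves $(i)$.

Let $F$ be the CDF of $p(U)$ and let $u=F(y)\in(0,1)$, so that $U\leq u$ if and only if $p(U)\leq y$. In the definition of $R_q(u)$ we keep the first probability for $x>y$ and the second one for $x\leq y$. This gives
\begin{align*}
R_q(F(y))&\leq E\big((Y-y)_+\ind_{U\leq u}+(y-Y)_+\ind_{U>u}\big)\\
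&\leq E(\xi-|p(U)-y|)_+\leq\eps+E(A-|p(U)-y|)_+.
\end{align*}
The integral over $y\in\mathbb R$ of the last expectation is $A^2$. The measure $dp$ is the image under $F$ of the Lebesgue measure on $\{0<F<1\}$, and $(ii)$ follows.
\end{proof}

This allows us to construct approximate equilibria.

\begin{proposition}\label{approx}
Assume that $b\geq0$. For every quantile function $q_0$ there are quantile functions $p$ with $\|p-q_0\|_1<\infty$ for which $\|Tp-p\|_1$ is arbitrarily small.
\end{proposition}
\begin{proof}
The quantile functions at finite $L^1$ distance from $q_0$ form a complete metric space. For $s>0$, the map $p\mapsto(Tp+sq_0)/(1+s)$ is a strict contraction of this space. Its fixed point $p_s$ satisfies
$$\Delta_s:=Tp_s-p_s=s(p_s-q_0).$$
Fix $\eps>0$ and $A$ with $E(|Z|-A)_+\leq\eps$. The function $g=(\Lambda_{\Delta_s}-\eps)_+$ has compact support in $(0,1)$, and $g\leq(R_{p_s}-\eps)_+$ because $b\geq0$. Integrating by parts and using Proposition \ref{cross} with $p=q=p_s$, we get
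$$\int_0^1(g')^2=-\int_0^1g'\Delta_s=s\int g\,dp_s-s\int g\,dq_0\leq sA^2.$$
Therefore $\Lambda_{\Delta_s}\leq\eps+A\sqrt s$.

For $s\leq 1$, the increasing functions $sp_s=\Delta_s+sq_0$ are bounded in $L^1$ on compact subsets of $(0,1)$, and hence they are locally bounded. By Helly's theorem, $\Delta_s$ converges a.e.\ to an increasing function $\Delta$ along some sequence $s\to0$. By uniform integrability it also converges in $L^1$. Thus $\int_0^1\Delta=0$ and, as $\eps$ is arbitrary, $\Lambda_\Delta\leq0$. For an increasing function this forces $\Delta=0$.
\end{proof}

Our first theorem needs no regularity of $C$ or $G$.

\begin{theorem}\label{exist}
Let $C$ be any copula and let $Z$ be integrable and centered.
\begin{itemize}
\item[(i)] If $b>0$ on $(0,1)$, then there is an equilibrium, and $S_n-\med(S_n)$ is tight for every $S_0$.
\item[(ii)] If there is an equilibrium, then $b\geq0$. If in addition $C$ has full support and $Z$ is nondegenerate, then $b>0$ on $(0,1)$.
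\end{itemize}
\end{theorem}
\begin{proof}
To prove $(i)$, let $I\subset(0,1)$ be a compact interval and put $\eps=\frac13\min_Ib$. By Proposition \ref{approx} there is a sequence $p_j$, not depending on $I$, with $\|Tp_j-p_j\|_1\to0$. For large $j$ we have $R_{p_j}\geq b-\eps\geq2\eps$ on $I$. Then Proposition \ref{cross} bounds $\int_Idp_j$ uniformly in $j$. As $I$ is arbitrary, a subsequence of $p_j-p_j(1/2)$ converges a.e.\ to a quantile function $p$. The continuity of $T$ gives $Tp=p$.

Now fix $q_0$ and take $p$ as in Proposition \ref{approx} with $\|Tp-p\|_1\leq\eps/2$. By \eqref{contr}, if $N$ is large enough, then for all $n$
$$\|q_{n+N}-q_n\|_1\leq\|q_N-q_0\|_1\leq2\|q_0-p\|_1+N\eps/2\leq N\eps.$$
Adding the identities in Proposition \ref{cross} $(i)$, we obtain
\begin{equation}\label{window}
\frac1N\sum_{k=n}^{n+N-1}R_{q_k}\geq b-\eps\geq2\eps\quad\text{on }I.
\end{equation}
For these $k$, the variable $\xi=|Z|+|q_k(U)-q_n(U)|$ is bounded by $|Z|$ plus fewer than $N$ terms $|Tq_j(U)-q_j(U)|$. So \eqref{contr} gives
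$$E(\xi-A)_+\leq NE(|Z|-A/N)_+\leq\eps$$
for some $A$ which depends on neither $n$ nor $k$. We apply Proposition \ref{cross} $(ii)$ with $q=q_k$ and $p=q_n$, and average over $k$. By \eqref{window}, $\int_Idq_n\leq A^2/\eps$ for all $n$. This proves the tightness.

To prove $(ii)$, note that $Tp=p$ implies $b=R_p\geq0$. Under the additional assumptions, choose $z'<0<z$ in the support of $Z$ and suppose that $R_p(u)=0$ for some $u\in(0,1)$. By full support, both probabilities in the definition of $R_p(u)$ are positive when $p(u+)+z'<x<p(u)+z$. Hence this interval is empty, and so $p(u)<p(u)+z<p(u+)$. Then $p(u)+z$ is outside the support of $p(U)$. But, again by full support, it belongs to the support of $p(U)+Z$. This contradicts $Tp=p$.
\end{proof}

In particular, we obtain a meaning for the strict form of the property $wNQD(Z|X)$ defined in \cite{NZ25}.

\begin{corollary}
Let $C$ have full support. There is an equilibrium for every integrable noise symmetric around zero if and only if
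$$C(u,v)+C(u,1-v)<u\ \text{ for all }u,v\in(0,1).$$
There is one for every integrable centered noise if and only if $C(u,v)<uv$ for all $u,v\in(0,1)$.
\end{corollary}
\begin{proof}
The case $Z=0$ is trivial. Otherwise the conditions give $b>0$ on $(0,1)$, by \eqref{sym} and by the definition of $b$, respectively. For the converses, apply Theorem \ref{exist} $(ii)$ to the symmetric noises on $\{-1,0,1\}$ and to the centered noises with two values.
\end{proof}

To pass from tightness to convergence we have to examine the case of equality in \eqref{contr}.

\begin{proposition}\label{rigid}
Let $C$ have full support and let $Z$ be nonlattice. If the pair $(T^jp(U)+Z,\ T^j\tilde p(U)+Z)$ is comonotone for every $j\geq0$, then $p-\tilde p$ is constant.
\end{proposition}
\begin{proof}
Let $\Sigma_j$ be the support of $(T^jp(U),T^j\tilde p(U))$. It is totally ordered coordinatewise. By assumption, $\Sigma_{j+1}$ is also the support of the pair in the statement.

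Take a point of $\Sigma_j$ and a point $z$ of the support of $Z$. The $u$ for which $(T^jp(u),T^j\tilde p(u))$ lies in a given open rectangle around the first point form an interval of positive length. So do the $v$ for which $G^{-1}(v)$ lies in a given open interval around $z$. Thus full support implies $\Sigma_j+(z,z)\subset\Sigma_{j+1}$.

If $(d,\tilde d)$ is the difference of two points of $\Sigma_0$, it follows that $(d+s)(\tilde d+s)\geq0$ for all $s=\sum_{i\leq j}(z_i-z_i')$ with $z_i,z_i'$ in the support of $Z$. These $s$ are dense in $\mathbb R$. Hence $d=\tilde d$.
\end{proof}

\begin{theorem}\label{conv}
Let $C$ have full support and let $Z$ be integrable, centered and nonlattice. Then the following conditions are equivalent:
\begin{itemize}
\item[(i)] $b>0$ on $(0,1)$.
\item[(ii)] There is an equilibrium.
\item[(iii)] $S_n-\med(S_n)$ is tight for some $S_0$.
\item[(iv)] $S_n-\med(S_n)$ converges in law for every $S_0$.
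\end{itemize}
If they hold, there is exactly one equilibrium with median zero, and it is the limit in $(iv)$.
\end{theorem}
\begin{proof}
By Theorem \ref{exist}, $(i)$ and $(ii)$ are equivalent and imply tightness for every $S_0$. Clearly $(iv)$ implies $(iii)$. So it is enough to prove that every a.e.\ limit point of $q_n-q_n(1/2)$ is an equilibrium with median zero, and that two equilibria differ by a constant.

Let $p$ be the limit along a subsequence $n_k$. Put $\phi(x)=\sqrt{1+x^2}$ and $J(q)=\int_0^1\phi(Tq-q)$. By \eqref{contr}, $J$ is finite, $J(Tq)\leq J(q)$, and $J$ is continuous for a.e.\ convergence. It is also invariant under translations. Hence
$$J(T^jp)=\lim_kJ(q_{n_k+j})=\lim_nJ(q_n)\ \text{ for all }j\geq0.$$
By Proposition \ref{rearr}, the equality $J(T^{j+1}p)=J(T^jp)$ implies that the pair $(T^jp(U)+Z,T^{j+1}p(U)+Z)$ is comonotone. Then $Tp-p$ is constant by Proposition \ref{rigid}. Its integral is zero, and so $Tp=p$.

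By full support, the support of $p(U)$ is stable under the addition of points of the support of $Z$. These points generate a closed semigroup with elements of both signs. Such a semigroup is a group, and here it is $\mathbb R$ because $Z$ is nonlattice. So $p(U)$ has support $\mathbb R$ and $p$ is continuous. Therefore the convergence holds at $1/2$, and $p(1/2)=0$.

Finally, let $p$ and $\tilde p$ be equilibria. We cannot use \eqref{contr} here, since $p-\tilde p$ might not be integrable. For $c\in\mathbb R$ put $X=p(U)$, $X'=\tilde p(U)+c$ and
$$h(x)=\Pr(X'+Z\leq x<X+Z)-\Pr(X'\leq x<X).$$
The pairs $(X+Z,X'+Z)$ and $(X,X')$ have the same marginals and the second one is comonotone. Hence $h\geq0$. If $|\cdot|$ denotes the length of a set, then
$$\int_{-n}^nh=E\Big(\big|[X'+Z,X+Z)\cap[-n,n]\big|-\big|[X',X)\cap[-n,n]\big|\Big).$$
The variable in the expectation is bounded in absolute value by $|Z|$ and tends to zero as $n\to\infty$. So $h=0$ a.e., and everywhere by right-continuity. As $c$ is arbitrary, $(p(U)+Z,\tilde p(U)+Z)$ has the law of $(p(U),\tilde p(U))$. Proposition \ref{rigid} now shows that $p-\tilde p$ is constant.
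\end{proof}

\begin{remark}\label{mean}
Suppose that the conditions of Theorem \ref{conv} hold and that $S_0$ is integrable. By \eqref{contr} and Fatou's lemma, the equilibrium is integrable if and only if $E|S_n-E(S_n)|$ is bounded. In that case $S_n-E(S_n)$ converges in law to the centered equilibrium $p$, since the functions $q_n-E(S_0)-p$ are uniformly integrable and have integral zero.
\end{remark}

We turn to the growth of $S_n$ when $b$ is allowed to vanish inside $(0,1)$. Here we need some regularity.

\begin{definition}
The pair $(C,G)$ is regular if $|Z|\leq M$ for a constant $M$, and the conditional laws $\pi_u$ of $(Z|U=u)$ can be chosen weakly continuous in $u\in[0,1]$, with variances $\sigma^2(u)>0$.
\end{definition}

For instance, this holds if $C$ has a continuous positive density on $[0,1]^2$ and $Z$ is bounded and nondegenerate. Lattice noises are allowed. For a regular pair, $\sigma^2$ is continuous, $b$ is continuously differentiable and $b'(u)$ is the mean of $\pi_u$. If $\zeta_u$ is the quantile function of $\pi_u$, then
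$$\omega(\delta):=\sup_{|u-v|\leq\delta}\|\zeta_u-\zeta_v\|_1\to0\quad\text{as }\delta\to0.$$

The addition of an independent noise preserves the convex order. The following proposition is a substitute for this property, valid when one of the two risks is very dispersed.

\begin{proposition}\label{parab}
Let $(C,G)$ be regular, let $q$ be an integrable quantile function, let $\ell$ be affine, and let $u\in(0,1)$ and $K>0$. Put $\delta=16M/K$, $H(t)=Kt^2/2$ for $|t|\leq\delta$ and $H(t)=K\delta(|t|-\delta/2)$ for $|t|>\delta$.
\begin{itemize}
\item[(i)] If $\Lambda_q(v)\leq\ell(v)-H(v-u)$ for all $v\in[0,1]$, then
$$\Lambda_{Tq}(u)\leq\ell(u)-b(u)+\frac{\sigma^2(u)}{2K}+2\delta\omega(\delta).$$
\item[(ii)] If $[u-\delta,u+\delta]\subset[0,1]$ and $\Lambda_q(v)\geq\ell(v)-H(v-u)$ on this interval, then
$$\Lambda_{Tq}(u)\geq\ell(u)-b(u)+\frac{\sigma^2(u)}{2K}-2\delta\omega(\delta).$$
\end{itemize}
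\end{proposition}
\begin{proof}
After adding a constant to $q$, we can assume that $\ell$ is constant. We can also assume that $Z=\zeta_U(U')$, where $U'$ is uniform and independent of $U$. Put $\tilde Z=Z-b'(u)$ and $Z'=\zeta_u(U')-b'(u)$. Both are bounded in absolute value by $2M$. The variable $Z'$ is independent of $U$, has mean zero and variance $\sigma^2(u)$, and
\begin{equation}\label{freeze}
E\big(|\tilde Z-Z'|\ind_{|U-u|\leq\delta}\big)\leq2\delta\omega(\delta).
\end{equation}

For $(i)$, we use \eqref{ES} with $y=b'(u)$. It gives $\Lambda_{Tq}(u)+b(u)\leq\Phi(\tilde Z)$, where
$$\Phi(\xi)=E\big((q(U)+\xi)_+-\xi\ind_{U>u}\big).$$
Choose $0\leq v_1\leq v_2\leq1$ such that $q<-2M$ on $(0,v_1)$, $|q|\leq2M$ on $(v_1,v_2)$ and $q>2M$ on $(v_2,1)$. Let $d=|v_i-u|$ be the larger of $|v_1-u|$ and $|v_2-u|$. The integrand of $\Phi$ is $1$-Lipschitz in $\xi$. If $|\xi|\leq2M$, it equals $q(U)\ind_{U>v_i}$ when $|U-u|>d$, and it exceeds this value by at most $4M$ otherwise. So, if $d>\delta$,
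$$\Phi(\tilde Z)\leq\Lambda_q(v_i)+8Md\leq\ell-H(d)+8Md\leq\ell.$$
If $d\leq\delta$, then $\Phi(\tilde Z)\leq\Phi(Z')+2\delta\omega(\delta)$ by \eqref{freeze}. By independence, and since $|Z'|\leq K\delta$,
$$\Phi(Z')=E\Big(\max_{v\in[0,1]}\big[\Lambda_q(v)+Z'(u-v)\big]\Big)\leq\ell+\frac{\sigma^2(u)}{2K}.$$

For $(ii)$, we use \eqref{ES} with the event $A=\{U>u-Z'/K\}$, which has probability $1-u$. We have
$$E(q(U)\ind_A)=E\big(\Lambda_q(u-Z'/K)\big)\geq\ell-\frac{\sigma^2(u)}{2K}.$$
Moreover, $E(Z'(\ind_A-\ind_{U>u}))=\sigma^2(u)/K$. So, by \eqref{freeze},
$$E(Z\ind_A)+b(u)=E\big(\tilde Z(\ind_A-\ind_{U>u})\big)\geq\frac{\sigma^2(u)}K-2\delta\omega(\delta).$$
The sum of these two bounds gives the result.
\end{proof}

Proposition \ref{parab} indicates that $\Lambda_q$ increases by $f$ in one step when its second derivative is $-\sigma^2/(2(b+f))$. We use this to build upper and lower bounds. Put
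$$w(u)=\min(u,1-u),\qquad\Gamma(u,v)=\min(u,v)-uv,$$
and note that $\Gamma(u,v)\leq\min(w(u),w(v))$. For a finite measure or a density $k$, let $\Gamma[k](u)=\int\Gamma(u,v)k(dv)$. This function vanishes at $0$ and $1$ and has second derivative $-k$ in $(0,1)$.

Assume that $b\geq0$. For $\rho>0$ define
$$b_\rho(u)=\min_{v\in[0,1]}\big[b(v)+\rho|u-v|\big],\qquad D=\{u\in[0,1]:b_\rho(u)=b(u)\}.$$
Then $b_\rho$ is $\rho$-Lipschitz, $0\leq b_\rho\leq\min(b,\rho w)$, and $D$ is a closed set containing $0$ and $1$. We say that a function $f$ on $[0,1]$ is \textit{admissible} if it is concave and $\rho$-Lipschitz, with $0<f(0)=f(1)\leq\rho$. For $\eta\in(0,1)$ and a positive continuous $f$, we put $K_f=\sigma^2/(2(b_\rho+f))$ and
$$L_f=\Gamma\Big[\frac{\sigma^2}{2(b+f)}\Big],\qquad L_f^+=(1+\eta)\Gamma[K_f],\qquad L_f^-=(1-\eta)\Gamma[K_f\ind_D].$$

\begin{proposition}\label{barrier}
Let $(C,G)$ be regular with $b\geq0$, and let $\eta\in(0,1)$. There are $\rho,c_1>0$ such that the following holds for all admissible $f,\tilde f$ and all integrable quantile functions $q$ with mean zero.
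\begin{itemize}
\item[(i)] $(1-\eta)L_f-c_1\leq L_f^-\leq L_f\leq L_f^+\leq(1+\eta)L_f+c_1$. If $\tilde f\leq f$, then
$$L^-_{\tilde f}-L^-_f\leq L_{\tilde f}-L_f\leq L^+_{\tilde f}-L^+_f.$$
\item[(ii)] If $h$ is continuous and concave and $\Lambda_q\leq L_f^++h$, then $\Lambda_{Tq}\leq L_f^++h+f$.
\item[(iii)] Let $t,\tilde t\in[0,1]$ and $c\geq c_1$. If $\Lambda_q\geq tL_f^--c$ and $\tilde tL^-_{\tilde f}\leq tL_f^-+f$, then $\Lambda_{Tq}\geq\tilde tL^-_{\tilde f}-c$.
\end{itemize}
\end{proposition}
\begin{proof}
We first choose $\rho$. The function $g=b_\rho+f$ is $2\rho$-Lipschitz and $0<g\leq2\rho$. Fix $u\in(0,1)$ and put
$$K_\pm=(1\pm\eta/2)K_f(u),\qquad\delta_\pm=16M/K_\pm,\qquad c_0=64M/\min\sigma^2.$$
Then $\delta_\pm\leq c_0g(u)\leq2c_0\rho$, and $|g(v)/g(u)-1|\leq2c_0\rho$ whenever $|v-u|\leq c_0g(u)$. Since $\sigma^2$ is continuous and positive, for small $\rho$ all these $v$ satisfy
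\begin{equation}\label{curv}
(1+\eta)K_f(v)\geq K_+,\qquad(1-\eta)K_f(v)\leq K_-.
\end{equation}
Also, $\sigma^2(u)/(2K_\pm)=g(u)/(1\pm\eta/2)$ and $2\delta_\pm\omega(\delta_\pm)\leq2c_0\omega(2c_0\rho)g(u)$. So, for small $\rho$,
\begin{equation}\label{speed}
\frac{\sigma^2(u)}{2K_+}+2\delta_+\omega(\delta_+)\leq g(u)\leq\frac{\sigma^2(u)}{2K_-}-2\delta_-\omega(\delta_-).
\end{equation}
These restrictions on $\rho$ do not depend on $u$ or $f$. We also require $4c_0\rho\leq1$ and $2\rho\leq1$.

To prove $(i)$, take $\tau\in(0,1)$ such that $b'$ varies by at most $\rho/2$ on intervals of length $\tau$. If $u\notin D$, the minimum defining $b_\rho(u)$ is attained at some $v\neq u$. Then $v\in\{0,1\}$ or $|b'(v)|=\rho$. In both cases $b(v)\geq\rho\tau w(v)/2$. In the second case, this is seen by moving from $v$ a distance $\tau w(v)$ in the direction in which $b$ decreases and using $b\geq0$. Hence $b_\rho\geq\rho\tau w/2$ outside $D$, and so
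$$\Gamma[K_f\ind_D]\leq L_f\leq\Gamma[K_f]\leq\Gamma[K_f\ind_D]+M^2/(\rho\tau).$$
This gives the first claim if $c_1\geq2M^2/(\rho\tau)$. The second claim holds because $(x+\tilde f)^{-1}-(x+f)^{-1}$ is nonnegative and decreasing in $x\geq0$.

To prove $(ii)$, let $\ell$ be a supporting line of $L_f^++h$ at $u$. By \eqref{curv} and concavity, Proposition \ref{parab} $(i)$ applies with $K=K_+$. By \eqref{speed},
$$\Lambda_{Tq}(u)\leq\ell(u)-b(u)+g(u)\leq L_f^+(u)+h(u)+f(u).$$
The endpoints follow by continuity.

To prove $(iii)$, we claim that $\Lambda_{Tq}\geq tL_f^--c+f$ on $D$ if $c_1\geq c_0M^2+1$. This is clear at $0$ and $1$. Let $u\in D\cap(0,1)$. If $w(u)\geq\delta_-$, we apply Proposition \ref{parab} $(ii)$ with $K=K_-$ and with the tangent line of $tL_f^--c$ at $u$. The claim then follows from \eqref{speed}, because $g(u)-b(u)=f(u)$. If $w(u)<\delta_-$, then $w(u)\leq c_0(f(0)+2\rho w(u))$, and so $w(u)\leq2c_0f(0)$. In this case
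$$L_f^-(u)\leq w(u)\frac{M^2}{2f(0)}\leq c_0M^2,$$
and the claim follows from $\Lambda_{Tq}\geq0$ and $f\leq1$.

Thus $\Lambda_{Tq}\geq\tilde tL^-_{\tilde f}-c$ on $D$. The left side is concave and the right side is affine on each component of the complement of $D$. So the inequality holds on $[0,1]$.
\end{proof}

For integrable $S_0$, let $\Lambda_n$ be the function $\Lambda_q$ associated with $q=(S_n-E(S_n))^*$. We write $x_n\asymp y_n$ if $x_n/y_n$ stays between two positive constants.

\begin{theorem}\label{growth}
Let $(C,G)$ be regular with $b\geq0$, and let $S_0$ be integrable. For $n\geq1$, the problem
\begin{equation}\label{bvp}
-\lambda''=\frac{\sigma^2}{2\big(b+(1+\lambda)/n\big)},\qquad\lambda(0)=\lambda(1)=0,
\end{equation}
has a unique nonnegative solution $\lambda_n$. For every $\eta\in(0,1)$ there is $c$ such that
\begin{equation}\label{two}
(1-\eta)\lambda_n-c\leq\Lambda_n\leq(2+\eta)\lambda_n+c\quad\text{on }[0,1],\text{ for all }n\geq1.
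\end{equation}
In particular, $E|S_n-E(S_n)|$ is bounded if $\int_0^1w/b<\infty$, and tends to infinity otherwise. If $b'(0)b'(1)\neq0$, then $1+E|S_n-E(S_n)|\asymp a_n$, where $a_n>0$ solves
$$a_n=\int_0^1\frac{w(u)}{b(u)+a_n/n}\,du.$$
\end{theorem}
\begin{proof}
The map $\lambda\mapsto L_{(1+\lambda)/n}$ is continuous and compact on the set of continuous functions with $0\leq\lambda\leq nM^2$, and preserves this set. Schauder's theorem gives a solution. On a maximal interval where one solution exceeds another, their difference would be convex, positive and zero at the endpoints. So the solution is unique.

We have $0\leq-\lambda_n''\leq nM^2/(2(1+\lambda_n))$. Multiplying by $2|\lambda_n'|$ and integrating up to the point of maximum, we get $(\lambda_n')^2\leq nM^2\log(1+nM^2)$. Hence $f=(1+\lambda_n)/n$ is admissible for large $n$, and $L_f=\lambda_n$. The remaining values of $n$ can be absorbed in $c$.

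By \eqref{contr}, replacing $S_0$ with $0$ changes $\Lambda_n$ by at most $E|S_0-E(S_0)|$. So we assume that $S_0=0$. Since $L_f^-/n\leq f$, Proposition \ref{barrier} gives, by induction on $k$,
$$\frac knL_f^--c_1\leq\Lambda_k\leq L_f^++kf,\qquad k=0,\dots,n.$$
For $k=n$ this yields \eqref{two}.

Put $h_n=1+\max\lambda_n$ and $\Psi(r)=\int_0^1w/(b+r)$. By \eqref{two}, $1+E|S_n-E(S_n)|\asymp h_n$. By concavity $\lambda_n\geq w\max\lambda_n$, and $\Gamma(1/2,v)=w(v)/2$. Therefore
$$\max\lambda_n\asymp\lambda_n(1/2)\asymp I_n:=\int_0^1\frac{w}{b+(1+\lambda_n)/n},$$
and $\Psi(h_n/n)\leq I_n\leq\Psi(0)$. So $h_n$ is bounded if $\Psi(0)<\infty$, and has no bounded subsequence if $\Psi(0)=\infty$.

If $b'(0)b'(1)\neq0$, then $w/b$ is bounded outside a compact subinterval of $(0,1)$. On that subinterval $1+\lambda_n\asymp h_n$ uniformly. Also $\Psi(h_n/n)\geq\Psi(1+M^2)>0$. It follows that $h_n\asymp\Psi(h_n/n)$. As $\Psi$ is decreasing and $a_n=\Psi(a_n/n)$, this implies $h_n\asymp a_n$.
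\end{proof}

The factor $2$ can be removed when $b$ has a power-law behavior near its zeros. For $r>0$, consider the measure on $[0,1]$
$$\nu_r(du)=\frac{\sigma^2(u)}{2(b(u)+r)}\,du.$$

\begin{theorem}\label{limit}
Let $(C,G)$ be regular with $b\geq0$, and let $S_0$ be integrable. Suppose that, for some $\theta\in(0,1)$, the measures $r^\theta\nu_r$ converge weakly as $r\to0$ to a finite measure $\nu$ with $\nu((0,1))>0$. Put $\gamma=\theta/(1+\theta)$. Then $n^{-\gamma}\Lambda_n$ converges uniformly to the unique continuous function $\lambda$, positive on $(0,1)$, such that
\begin{equation}\label{profile}
\lambda(u)=\int_{(0,1)}\Gamma(u,v)\big(\gamma\lambda(v)\big)^{-\theta}\nu(dv),\qquad u\in[0,1].
\end{equation}
Moreover, $S_n/n^\gamma$ converges in law to $-\lambda'(U)$, whose law is nondegenerate and purely atomic.
\end{theorem}
\begin{proof}
We can assume that $E(S_0)=0$. Fix $\eps\in(0,1)$. By Schauder's theorem, as before, there is a continuous $\psi=\psi_\eps\geq0$ such that
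\begin{equation}\label{psi}
\psi=\Gamma[\varphi^{-\theta}\nu],\quad\text{where }\varphi=\eps+\gamma\psi.
\end{equation}
The function $\varphi$ is concave and Lipschitz, and $\varphi(0)=\varphi(1)=\eps$.

For each constant $s>0$ we have $r^\theta\nu_{rs}\to s^{-\theta}\nu$. Take a fine continuous partition of unity and, on the support of each of its members, bound $\varphi$ by its minimum and its maximum. This shows that the densities $r^\theta\sigma^2/(2(b+r\varphi))$ converge weakly to $\varphi^{-\theta}\nu$. Since $\Gamma$ is Lipschitz, $r^\theta L_{r\varphi}\to\psi$ uniformly on $[0,1]$.

Now $L_{r\varphi}(u)$ is convex in $r$. So, for $t\in(0,1)$,
$$\frac{L_{r\varphi}-L_{(1-t)r\varphi}}{tr}\leq\frac{\partial}{\partial r}L_{r\varphi}\leq\frac{L_{(1+t)r\varphi}-L_{r\varphi}}{tr}.$$
Letting first $r\to0$ and then $t\to0$, we see that $r^{1+\theta}\partial_rL_{r\varphi}\to-\theta\psi$ uniformly. Put $r_k=k^{\gamma-1}$, so that $r_k^{-\theta}=k^\gamma$, and let $f_k=r_k\varphi$. Integration between $r_{k+1}$ and $r_k$ gives, uniformly on $[0,1]$,
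$$L_{f_{k+1}}-L_{f_k}=\big((k+1)^\gamma-k^\gamma\big)(\psi+o(1))=r_k(\varphi-\eps+o(1)).$$

Fix $\eta\in(0,1)$. There is $k_0$ such that, for $k\geq k_0$, $f_k$ is admissible and
$$f_k-2\eps r_k\leq L_{f_{k+1}}-L_{f_k}\leq f_k.$$
Choose $c\geq c_1$ so large that
$$L^-_{f_k}-c\leq\Lambda_k\leq L^+_{f_k}+2\eps\sum_{j=1}^{k-1}r_j+c$$
holds for $k=k_0$. By Proposition \ref{barrier} and induction, it holds for all $k\geq k_0$. We divide by $k^\gamma$, let $k\to\infty$, and then let $\eta\to0$. The result is
$$\limsup_{k\to\infty}\|k^{-\gamma}\Lambda_k-\psi_\eps\|_\infty\leq2\eps/\gamma.$$
As $\eps$ is arbitrary, $k^{-\gamma}\Lambda_k$ is a Cauchy sequence. Its uniform limit $\lambda$ is also the limit of $\psi_\eps$ as $\eps\to0$.

The functions $\psi_\eps$ are uniformly bounded. So \eqref{psi} bounds $\psi_\eps(1/2)$ from below and, by concavity, $\psi_\eps\geq c_2w$ for some $c_2>0$. Since $\Gamma(u,v)\leq w(v)$, dominated convergence in \eqref{psi} gives \eqref{profile}. Uniqueness is proved as for \eqref{bvp}.

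The derivatives of the concave functions $n^{-\gamma}\Lambda_n$ converge a.e.\ to $\lambda'$, which is the stated convergence in law. The limit is nondegenerate because $\lambda\neq0$. Finally, the closed set $\{b=0\}$ has length zero, for otherwise the mass of $\nu_r$ would be of order $1/r$. The measure $\nu$ is carried by this set. Hence $\lambda'$ is constant on each of the countably many components of $\{b>0\}$, and these have total length one.
\end{proof}

When $b$ has finitely many zeros, \eqref{profile} is a finite system of equations.

\begin{corollary}\label{finite}
Let $(C,G)$ be regular with $b\geq0$ and $b'(0)b'(1)\neq0$, and let $S_0$ be integrable. Suppose that the zeros of $b$ in $(0,1)$ are $u_1<\dots<u_N$, $N\geq1$, and that $b(u)\sim\beta_i|u-u_i|^\alpha$ as $u\to u_i$, where $\alpha>1$ and $\beta_i>0$. Put $\gamma=(\alpha-1)/(2\alpha-1)$. Then $S_n/n^\gamma$ converges in law to the centered distribution whose quantile function is a step function with jumps $g_i$ at $u_i$, where $(g_i)$ is the unique positive solution of
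\begin{equation}\label{system}
g_i\Big(\gamma\sum_{j=1}^N\Gamma(u_i,u_j)g_j\Big)^{1-1/\alpha}=\frac{\pi\sigma^2(u_i)}{\alpha\sin(\pi/\alpha)\,\beta_i^{1/\alpha}},\qquad i=1,\dots,N.
\end{equation}
If $N=1$ and $\alpha=2$, then $\gamma=1/3$ and
$$g_1^3=\frac{3\pi^2\sigma^4(u_1)}{4\beta_1u_1(1-u_1)}.$$
\end{corollary}
\begin{proof}
Let $\theta=1-1/\alpha$. Near $u_i$ we substitute $u=u_i+(r/\beta_i)^{1/\alpha}t$ and use
$$\int_{-\infty}^\infty\frac{dt}{1+|t|^\alpha}=\frac{2\pi}{\alpha\sin(\pi/\alpha)}.$$
Away from the $u_i$, the mass of $\nu_r$ is $O(\log(1/r))$. So $r^\theta\nu_r$ converges to the measure whose mass at $u_i$ is the right side of \eqref{system}. Now apply Theorem \ref{limit}.
\end{proof}

Table \ref{table1} collects three of the regimes obtained above.

\begin{table}[ht]
\centering
\begin{tabular}{p{5.4cm}cp{6cm}}
$\int_0^1w/b<\infty$ & $\Rightarrow$ & $S_n-E(S_n)$ tends to an integrable equilibrium\\[4pt]
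$b>0$ on $(0,1)$, $\int_0^1w/b=\infty$ & $\Rightarrow$ & $S_n-\med(S_n)$ tends to a nonintegrable equilibrium\\[4pt]
$N$ zeros of order $\alpha$, as in Corollary \ref{finite} & $\Rightarrow$ & $S_n/n^{(\alpha-1)/(2\alpha-1)}$ tends to a law with $N+1$ atoms
\end{tabular}
\caption{Limits in law when $b\geq0$, $C$ has a continuous positive density on $[0,1]^2$, $Z$ is bounded and nonlattice, and $S_0$ is integrable.}\label{table1}
\end{table}

\section{Examples}

We start with some standard families.

\begin{example}
The Gaussian copulas with parameter $\varrho\in(-1,0)$ have full support and satisfy $C(u,v)<uv$ on $(0,1)^2$. So do the Frank and Farlie-Gumbel-Morgenstern copulas with negative parameter. By Theorem \ref{conv}, $S_n-\med(S_n)$ converges for every integrable nonlattice noise and every $S_0$. For the Gaussian copula and a Gaussian noise with variance $s^2$, the equilibrium is Gaussian with variance $s^2/(4\varrho^2)$. It therefore attracts the non-Gaussian initial risks as well. $\hfill\square$
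\end{example}

The support condition cannot be dropped from Theorem \ref{conv}.

\begin{example}
Let $C(u,v)=\max(u+v-1,0)$ and let $Z$ be uniform on $[-1,1]$. Then $Z=1-2U$ and $b(u)=u(1-u)$. The uniform law on $[-1/2,1/2]$ is an equilibrium, in agreement with Theorem \ref{exist}. However, if $S_0=0$, then $S_{2n}=0$ and $S_{2n+1}=_{ST}Z$ for all $n$. $\hfill\square$
\end{example}

For the other examples we use the copulas
\begin{equation}\label{family}
C(u,v)=uv-a(u)v(1-v),
\end{equation}
where $a\geq0$ is continuously differentiable on $[0,1]$, $a(0)=a(1)=0$ and $|a'|<1$. They are negatively quadrant dependent and have the continuous positive density $1-a'(u)(1-2v)$. For them,
$$b(u)=a(u)\int_{-\infty}^\infty G(z)(1-G(z))dz.$$

\begin{example}
Let $a(u)=u(1-u)^2/2$, let $Z$ be uniform on $[-1,1]$ and let $S_0=0$. Then $b>0$ on $(0,1)$, and so $S_n-\med(S_n)$ converges in law. On the other hand, $\int_0^1w/b=\infty$, and so $E|S_n|\to\infty$ by Theorem \ref{growth}. By Remark \ref{mean}, this bounded symmetric noise has an equilibrium which is not integrable. $\hfill\square$
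\end{example}

\begin{example}
Let $Z=\pm1$ with equal probabilities, let $S_0=0$ and take $a(u)=u(1-u)(1-2u)^2/2$. Then $b=a/2$. Its only zero in $(0,1)$ is $u_1=1/2$, with $\alpha=2$, $\beta_1=1/4$ and $\sigma^2(1/2)=1$. Corollary \ref{finite} gives $g_1^3=12\pi^2$. Hence this sum of fair coin tosses satisfies
$$\frac{S_n}{n^{1/3}}\longrightarrow\Big(\frac{3\pi^2}2\Big)^{1/3}Z\quad\text{in law}.$$
$\hfill\square$
\end{example}

The last example shows that the exponent and the limit can be prescribed.

\begin{example}
Fix a bounded nondegenerate centered noise, an exponent $\gamma\in(0,1/2)$ and a nondegenerate centered law with finite support. Let $u_i$ and $g_i$ be the positions and the sizes of the jumps of its quantile function. Put $\alpha=(1-\gamma)/(1-2\gamma)$, and define $\beta_i$ by \eqref{system} with $\sigma^2(u_i)=Var(Z)$.

Since $\alpha>1$, we can choose $a$ in \eqref{family} with $a'(0)a'(1)\neq0$, vanishing in $(0,1)$ only at the $u_i$, and such that $b(u)\sim\beta_i|u-u_i|^\alpha$. As $a'(u_i)=0$, the conditional variance at $u_i$ is indeed $Var(Z)$. By Corollary \ref{finite}, $S_n/n^\gamma$ converges to the given law for every integrable $S_0$. $\hfill\square$
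\end{example}

\section{Conclusions}

The positive dependence conditions of \cite{NZ25} make $X+Z$ riskier than $X$. We have shown that their strict negative versions provide a risk whose law is not changed by $Z$, and prevent repeated noises from dispersing the sum. For copulas with full support and nonlattice noises, strict NQDE is exactly the condition for convergence to equilibrium, up to translations.

For regular pairs we have also described what happens when the NQDE inequality is an equality at some levels. The growth is governed by the behavior of $b$ near its zeros. In the power-law case of Theorem \ref{limit}, the law of the sum splits into groups which separate at a rate slower than $\sqrt n$.

Some cases are not settled here. We do not have a criterion for uniqueness or convergence to equilibrium without full support or for lattice noises. Theorems \ref{growth} and \ref{limit} are proved only for regular pairs, and so for bounded noises. Without the power-law condition, a factor $2$ remains between the bounds in \eqref{two}. It would also be useful to have rates in Theorem \ref{conv} and results on the sample paths of $(S_n)$.

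\begin{thebibliography}{99}

\bibitem{ABL22} Addario-Berry, L., Beckman, E., Lin, J. (2022). Asymmetric cooperative motion in one dimension. \textit{Transactions of the American Mathematical Society} 375, 2883--2913.

\bibitem{BL09} Balakrishnan, N., Lai, C.-D. (2009). \textit{Continuous Bivariate Distributions}, 2nd ed. Springer.

\bibitem{BS91} Barles, G., Souganidis, P.E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. \textit{Asymptotic Analysis} 4, 271--283.

\bibitem{CMR11} Cherubini, U., Mulinacci, S., Romagnoli, S. (2011). A copula-based model of speculative price dynamics in discrete time. \textit{Journal of Multivariate Analysis} 102, 1047--1063.

\bibitem{DS73} Dafermos, C.M., Slemrod, M. (1973). Asymptotic behavior of nonlinear contraction semigroups. \textit{Journal of Functional Analysis} 13, 97--106.

\bibitem{GM17} Gobbi, F., Mulinacci, S. (2017). $\beta$-mixing and moments properties of a non-stationary copula-based Markov process. arXiv:1704.01458.

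\bibitem{GHW24} Guan, Y., Huang, M., Wang, R. (2024). A new characterization of second-order stochastic dominance. \textit{Insurance: Mathematics and Economics} 119, 261--267.

\bibitem{HS04} Henkin, G.M., Shananin, A.A. (2004). Asymptotic behavior of solutions of the Cauchy problem for Burgers type equations. \textit{Journal de Math\'ematiques Pures et Appliqu\'ees} 83, 1457--1500.

\bibitem{IO60} Il'in, A.M., Oleinik, O.A. (1960). Asymptotic behavior of solutions of the Cauchy problem for some quasi-linear equations for large values of the time. \textit{Matematicheskii Sbornik} 51, 191--216.

\bibitem{J74} Jennings, G. (1974). Discrete shocks. \textit{Communications on Pure and Applied Mathematics} 27, 25--37.

\bibitem{JR13} Jourdain, B., Reygner, J. (2013). Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation. \textit{Stochastic Partial Differential Equations: Analysis and Computations} 1, 455--506.

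\bibitem{KN81} Kohlberg, E., Neyman, A. (1981). Asymptotic behavior of nonexpansive mappings in normed linear spaces. \textit{Israel Journal of Mathematics} 38, 269--275.

\bibitem{NZ25} Navarro, J., Zapata, J.M. (2025). Stochastic dominance of sums of risks under dependence conditions. arXiv:2503.05348.

\bibitem{RS70} Rothschild, M., Stiglitz, J.E. (1970). Increasing risk: I. A definition. \textit{Journal of Economic Theory} 2, 225--243.

\bibitem{Sa15} Santambrogio, F. (2015). \textit{Optimal Transport for Applied Mathematicians}. Birkh\"auser.

\bibitem{St23} Stolyar, A.L. (2023). Large-scale behavior of a particle system with mean-field interaction: Traveling wave solutions. \textit{Advances in Applied Probability} 55, 245--274.

\end{thebibliography}

\end{document}
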